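# Wrong limits of sequential nearest neighbor quantile estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the wrong quantiles to which the nearest neighbor Robbins–Monro estimator converges when it is run at all inputs with a fixed number $k$ of neighbors. At each given input it almost surely finds the target quantile, of level $\alpha$. Nevertheless, it converges to the quantile of level $p$ on a dense set of Hausdorff dimension $d\,(1-k+ke^{-\mathrm{kl}(\alpha,p)})$ whenever this number is non-negative, and nowhere otherwise. We deduce the exact limit of the uniform error for small steps. These results follow from a Besicovitch–Eggleston theorem for the successive nearest neighbors of a point, valid for every doubling input law. It also shows that the largest number of times a point changes nearest neighbor during $n$ insertions is asymptotic to $e\log n$, in every dimension.

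**Keywords:** Stochastic code · Conditional quantile · Nearest neighbors · Records · Multifractal spectrum

**Mathematics Subject Classification:** 62L20 · 60D05 · 28A80

## 1 Introduction

A stochastic code returns $Y=g(X,\varepsilon)$, where the input $X$ has law $\mu$ on $\mathcal X=[0,1]^d$ and the seed $\varepsilon$ is independent of $X$. Let $F_x$ be the distribution function of $g(x,\varepsilon)$ and $q_p(x)$ its quantile of level $p$. Given $\alpha\in(0,1)$ and independent copies $(X_n,Y_n)$ of $(X,Y)$, one wishes to learn the function $q_\alpha$.

### The algorithm

Let $R_n(x)$ be the Euclidean distance from $x$ to its $k$-th nearest neighbor among $X_1,\dots,X_n$, with $R_n=\infty$ for $n<k$. Observation $n$ is *accepted* at $x$ if
$$I_n(x):=\mathbf 1\{|X_n-x|\le R_{n-1}(x)\}$$
equals one. Starting from a constant $\theta_0$, Labopin-Richard, Gamboa, Garivier and Stenger [15] use the accepted observations in a Robbins–Monro recursion:
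$$\theta_n(x)=\theta_{n-1}(x)+\gamma_nI_n(x)\big(\alpha-\mathbf 1\{Y_n\le\theta_{n-1}(x)\}\big).\tag{1}$$
They let $k$ grow like $n^\beta$ and prove almost sure convergence at a given input.

Unlike the usual nearest neighbor estimator, (1) remembers former neighbors. As a result, it is consistent at each given input even when $k$ is fixed, which is the case studied here. However, one sample serves uncountably many inputs. We therefore ask: *can the algorithm converge to a wrong quantile, to which ones, and at how many inputs?*

The answer is governed by
$$D_k(p)=1-k+k\rho(p),\qquad \rho(p)=e^{-\mathrm{kl}(\alpha,p)}=\Big(\frac p\alpha\Big)^{\alpha}\Big(\frac{1-p}{1-\alpha}\Big)^{1-\alpha},$$
where $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli laws. Level $p$ occurs as a limit exactly when $D_k(p)\ge0$. If the input density is bounded above and away from zero, it then occurs on a set of Hausdorff dimension $dD_k(p)$.

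For non-recursive nearest neighbor regression, uniform convergence holds when $k/\log n\to\infty$ and $k/n\to0$ [10], and rates are known [13]. For windows containing of order $\log n$ points, Deheuvels and Mason [8] and Varron [18] describe the cluster set of the local empirical measures by the entropy that also appears below. Those results concern one window at a time. A wrong limit requires a single point to be atypical at all scales.

The accepted observations are the $k$-records of the distances to $x$, whose law at a given point is classical [17]. They form the "proxy set" of Chang, Har-Peled and Raichel [7], who bound its size by $O(k\log n)$ for planar sites inserted in random order. For our inputs we find the exact constants for the largest and smallest sizes. Lichev and Mitsche [16] obtain the constant $e$ for the height of the online nearest neighbor tree. That is a different quantity, since the reference point moves at each step.

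The closest dimension results we know are the digit frequency theorem of Besicovitch and Eggleston [12], and its analogues for random covering numbers (Barral and Fan [2]) and branching random walks (Attia and Barral [1]). These random models are built from independent arcs or independent subtrees. Here the region that accepts $X_n$ is a Voronoi-type cell determined by the earlier inputs. We handle this dependence with an exact martingale.

Section 2 states the results and Section 3 evaluates them on examples. The proofs are in Appendix A, and Appendix B lists the notation.

## 2 Main results

We first describe the outputs accepted at each input, and then deduce the behavior of the algorithm.

### 2.1 Notation

Balls $B(x,r)$ are closed, centered in $\mathcal X$ and intersected with $\mathcal X$. Open sets are relative to $\mathcal X$.

We measure sets by Billingsley's dimension [4]: $\dim_\mu E$ is the infimum of the $s>0$ such that $E$ has countable covers by balls with $\sum_i\mu(B_i)^s$ arbitrarily small. If $\mu$ has a density bounded above and away from zero, the Hausdorff dimension of $E$ is $d\cdot\dim_\mu E$.

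The *level* of observation $n$ is $U_n=F_{X_n}(Y_n)$. The accepted levels form a measure $L_n(x)$ on $[0,1]$, whose mass $N_n(x)$ is the number of updates:
$$L_n(x,\phi)=\sum_{j\le n}I_j(x)\phi(U_j),\qquad N_n(x)=\sum_{j\le n}I_j(x).$$
Let $h(t)=t\log t-t+1$. For a finite measure $\nu$ on $[0,1]$, put
$$J(\nu)=k\int_0^1h(w(u))\,du\quad\text{if }\nu(du)=w(u)\,du,$$
and $J(\nu)=\infty$ if $\nu$ has no density.

### 2.2 Spectrum of the accepted outputs

We make one assumption on the inputs and one on the code.

**Assumption A1.** There is a constant $C_\mu$ such that $0<\mu(B(x,2r))\le C_\mu\,\mu(B(x,r))$ for all $x\in\mathcal X$ and $r>0$.

This covers densities bounded above and away from zero, products of beta laws, and some singular laws.

**Assumption A2.** The map $(x,t)\mapsto F_x(t)$ is continuous, and each $F_x$ is strictly increasing on $\{0<F_x<1\}$.

Under A2, $q_p(x)$ is jointly continuous and strictly increasing in $p\in(0,1)$. Moreover, $U_n$ is uniform and independent of $X_n$, and $Y_n=q_{U_n}(X_n)$ almost surely.

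**Theorem 1.** *Assume A1 and A2, and let*
$$E(\nu)=\Big\{x\in\mathcal X:\ \frac{L_n(x)}{k\log n}\to\nu\ \text{weakly}\Big\}.$$
*Almost surely, the following holds for all finite measures $\nu$ at once. If $J(\nu)>1$, then $E(\nu)$ is empty. If $J(\nu)\le1$, then $E(\nu)$ meets every non-empty open set $O$, and*
$$\dim_\mu(E(\nu)\cap O)=1-J(\nu).$$

**Sketch of proof.** Two inputs in a cube of mass about $1/n$ accept the same observations up to time $n$, with $o(\log n)$ exceptions. The upper bound is then a first moment estimate over about $n$ inputs.

For the lower bound, we tilt both the level of each accepted observation and its position in the current nearest neighbor ball. This gives one martingale per input, all in the same filtration. Two of them become orthogonal as soon as their balls are disjoint. A truncated second moment then produces atypical inputs in every small cube, and nesting these cubes reaches every $\nu$ with $J(\nu)\le1$.

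The change of measure follows Kahane and Peyrière [14], and the truncation is in the spirit of Berestycki [3]. Changing the tilt along the scales to obtain a simultaneous statement is an idea used in [1].

**Corollary 1.** *Assume A1. Almost surely, for every $\lambda\ge0$, the set $\{x:N_n(x)/\log n\to k\lambda\}$ is non-empty if and only if $kh(\lambda)\le1$. Its $\mu$-dimension is then $1-kh(\lambda)$. If $[\lambda_-,\lambda_+]$ is the interval of such $\lambda$, then*
$$\frac{\max_xN_n(x)}{\log n}\to k\lambda_+,\qquad\frac{\min_xN_n(x)}{\log n}\to k\lambda_-.$$

**Comments on the constants.** They depend on neither $d$ nor $\mu$. For $k=1$, the first limit is $e$. For $k=2$, it is $4.311\ldots$, the height constant of random binary search trees [11].

### 2.3 Almost sure limits of the algorithm

A typical input receives about $k\log n$ updates, so the classical Robbins–Monro step is of order $1/\log n$.

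**Assumption A3.** The steps are positive and non-increasing, $\sum_n\gamma_n/n=\infty$, and $\Gamma:=\limsup_n\gamma_n\log n<\infty$.

**Theorem 2.** *Assume A1–A3, and let $\Theta_p=\{x:\theta_n(x)\to q_p(x)\}$. Each given input belongs almost surely to $\Theta_\alpha$. Almost surely, for all $p\in(0,1)$ at once:*

- *if $D_k(p)<0$, then $\Theta_p$ is empty;*
- *if $D_k(p)\ge0$, then $\Theta_p$ meets every non-empty open set $O$, and $\dim_\mu(\Theta_p\cap O)=D_k(p)$.*

**Comments on the parameters.** With one neighbor, every quantile is a limit of the algorithm on a set of positive dimension. For $k\ge2$, the attainable levels form the closed interval
$$[p_-,p_+]=\Big\{p:\ \mathrm{kl}(\alpha,p)\le\log\frac{k}{k-1}\Big\}.$$
No choice of steps within A3 changes this interval.

Counting $k\log n$ outputs per input would suggest the codimension $k\,\mathrm{kl}(\alpha,p)$. The true codimension $k(1-e^{-\mathrm{kl}(\alpha,p)})$ is smaller, because an input that is rarely updated is easier to mislead. The points of $\Theta_p$ that we construct receive only about $k\rho(p)\log n$ updates.

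**Corollary 2.** *Assume A1–A3, $k\ge2$ and $\Gamma=0$. Almost surely, the graph of $\theta_n$ converges in Hausdorff distance to the band*
$$\{(x,t):\ x\in\mathcal X,\ q_{p_-}(x)\le t\le q_{p_+}(x)\}.$$
*In particular,*
$$\sup_x|\theta_n(x)-q_\alpha(x)|\longrightarrow\max_x\max\{q_{p_+}(x)-q_\alpha(x),\ q_\alpha(x)-q_{p_-}(x)\}.$$

The corollary applies, for instance, to steps equal to $1/(\log n\log\log n)$ for large $n$. As $k\to\infty$, one has $p_\pm-\alpha\sim\pm\sqrt{2\alpha(1-\alpha)/k}$.

## 3 Numerical examples

We use test codes from [15], with $\varepsilon$ uniform on $[-1/2,1/2]$, and we estimate the median. All values come from the formulas above, not from simulation.

### 3.1 Dimension 1: square function

Let $g(X,\varepsilon)=X^2+\varepsilon$ with $X$ uniform, so that $q_p(x)=x^2+p-1/2$. For $|a|<1/2$, the error $\theta_n(x)-x^2$ tends to $a$ on a set of Hausdorff dimension
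$$1-k+k\sqrt{1-4a^2},$$
provided this number is non-negative. For $a=0.3$ and $k=1,\dots,5$, the dimensions are $0.8$, $0.6$, $0.4$, $0.2$ and $0$. The set is still dense for $k=5$, and it is empty for $k\ge6$.

The limit in Corollary 2 equals $\sqrt{2k-1}/(2k)$.

| $k$ | 2 | 5 | 13 | 41 | 221 |
|---|---|---|---|---|---|
| Limit of the uniform error | 0.433 | 0.300 | 0.192 | 0.110 | 0.048 |

### 3.2 Dimensions 2 and 3

For $g(X,\varepsilon)=|X|^2+\varepsilon$ with $X$ uniform on a cube, the Hausdorff dimensions above are multiplied by $d$. The table is unchanged: the number of neighbors needed for a prescribed limiting uniform error does not grow with $d$.

## 4 Conclusion and perspectives

For fixed $k$, we have identified all the quantiles to which (1) converges and the dimension of each corresponding set of inputs, including the boundary cases. Two questions remain open. We do not know the limit of the uniform error when $\gamma_n=c/\log n$, since Corollary 2 requires smaller steps. We also do not know the second-order term of $\max_xN_n(x)$, which the analogy with branching random walks suggests is of order $\log\log n$.

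## Appendix A. Technical lemmas and proofs

### A.1 Technical lemmas and notation

The constants $c,C>0$ may change from line to line. They depend on $\mu$ only through $C_\mu$, and never on a point, a cube or a time index. Real time indices are rounded down. Let $\mathcal F_n$ be generated by the first $n$ observations, and put
$$u_x(y)=\mu(B(x,|y-x|)),\qquad P_n(x)=\mu(B(x,R_n(x))),\qquad\Lambda(\phi)=k\int_0^1(e^{\phi(u)}-1)\,du.$$
For signed measures, $\|\cdot\|$ is the supremum of the integrals of 1-Lipschitz functions bounded by one. It is at most the total variation, and it metrizes weak convergence of finite positive measures on $[0,1]$.

**Annuli.** A doubling measure on a length space, such as $\mathcal X$, satisfies
$$\mu\big(B(x,R)\setminus B(x,(1-t)R)\big)\le Ct^{a_1}\mu(B(x,R)),\qquad0<t<1,\tag{2}$$
where $C,a_1>0$ depend only on the doubling constant (Buckley [6]). Thus spheres are null, and $r\mapsto\mu(B(x,r))$ is continuous. Since $\mu$ has full support, this function is strictly increasing until it reaches one. Hence $u_x(X)$ is uniform, and $I_n(x)=1$ if and only if $u_x(X_n)\le P_{n-1}(x)$.

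**Cubes.** Faces are assigned to dyadic cubes so that the generations form nested partitions of $\mathcal X$. By A1, a dyadic cube has mass comparable to that of any ball which meets it and whose radius is comparable to its diameter. Each child of a cube therefore carries a fraction of its mass between $c$ and $1-c$.

For $t>1$, let $\mathcal D_t$ be the family of maximal dyadic cubes of mass at most $1/t$. It partitions $\mathcal X$ into at most $Ct$ cubes, with masses in $[c/t,1/t]$. These partitions refine as $t$ grows, and their mesh tends to zero.

**Ranks.** The sequential ranks of an i.i.d. continuous sample are independent, and the $j$-th is uniform on $\{1,\dots,j\}$ (see [17]). So, for fixed $x$, the $I_j(x)$ are independent Bernoulli variables of means $\min(1,k/j)$, independent of the levels. Using $1+t\le e^t$, we get, for bounded measurable $\phi$ and $1\le m\le n$,
$$\mathbb Ee^{L_n(x,\phi)}\le C_\phi n^{\Lambda(\phi)},\qquad\mathbb Ee^{L_n(x,\phi)-L_m(x,\phi)}\le C_\phi(n/m)^{\Lambda(\phi)}.\tag{3}$$

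The first lemma reduces the continuum of inputs to about $n$ of them. Write $\Delta_n(x,y)=\sum_{j\le n}|I_j(x)-I_j(y)|$.

**Lemma 1.** *The following hold almost surely.*

*(a) $\sup_xN_n(x)\le C\log n$ for large $n$.*

*(b) For each $\delta>0$ there is a deterministic $\eta>0$ such that $\sup_x\big(N_{n^{1+\eta}}(x)-N_n(x)\big)\le\delta\log n$ for large $n$.*

*(c) $\max_{Q\in\mathcal D_n}\sup_{x,y\in\overline Q}\Delta_n(x,y)=o(\log n)$.*

*Proof.* Let $z_Q$ be the center of $Q$. We first show that for each $\eta>0$ there is an integer $\ell$ such that, almost surely for large $n$,
$$\Delta_n(x,z_Q)\le\ell\quad\text{for all }Q\in\mathcal D_{n^{1+\eta}}\text{ and }x\in\overline Q.\tag{4}$$
Fix such a cube, with center $z$ and diameter $r$, and put $v=\mu(B(z,r))\le Cn^{-1-\eta}$. The first $k$ observations are accepted everywhere. For $j>k$, the map $x\mapsto|X_j-x|-R_{j-1}(x)$ is 2-Lipschitz. Hence, if $I_j(x)\ne I_j(z)$ for some $x\in\overline Q$, then
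$$\big|\,|X_j-z|-R_{j-1}(z)\big|\le r.\tag{5}$$

Write $R=R_{j-1}(z)$ and $P=P_{j-1}(z)$. If $R\le2r$, the shell (5) has mass at most $Cv$. Otherwise its mass is at most $C(r/R)^{a_1}P$ by (2), while doubling gives $v\le P\le C(R/r)^{a_2}v$ for some $a_2>0$. In both cases the mass is at most $C(v+v^\kappa P^{1-\kappa})$, where $\kappa=\min(a_1/a_2,1/2)$.

Let $A_j$ be the event that (5) holds and $P_{j-1}(z)\le(\log n)^2/j$. The probabilities $\mathbb P(A_j\mid\mathcal F_{j-1})$, $k<j\le n$, have deterministic upper bounds whose sum is at most $Cn^{-\eta\kappa}(\log n)^2$. By successive conditioning, the probability that at least $\ell$ of the $A_j$ occur is at most the $\ell$-th power of this sum. A binomial tail bound also gives
$$\mathbb P\big(P_{j-1}(z)>(\log n)^2/j\big)\le Ce^{-c(\log n)^2}.$$
For large $\ell$, a union bound and the Borel–Cantelli lemma prove (4).

By (4) at time $n^2$ with $\eta=1$, it suffices to check (a) and (b) at the $O(n^4)$ centers of $\mathcal D_{n^4}$, up to a bounded error. Part (a) follows from (3) with $\phi=1$ and Markov's inequality. For (b), take $\phi=t=14/\delta$, and choose $\eta\le1$ with $\eta ke^t\le1$. Then
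$$\mathbb P\big(N_{n^{1+\eta}}(z)-N_n(z)>\tfrac\delta2\log n\big)\le Cn^{-6},$$
and Borel–Cantelli applies again.

For (c), take $\delta,\eta$ as in (b), and let $m=\lfloor n^{1/(1+\eta/2)}\rfloor$. For large $n$ we have $m^{1+\eta/2}\le n\le m^{1+\eta}$. Use (4), with $\eta/2$, up to time $m$, and use (b) afterwards. This gives $\Delta_n(x,y)\le2\ell+2\delta\log n$, and $\delta$ is arbitrary. ∎

**Lemma 2.** *Almost surely, for all Riemann integrable $\phi$ and all $a\le1+\Lambda(\phi)$,*
$$\limsup_n\sup_x\frac{L_n(x,\phi)}{\log n}\le1+\Lambda(\phi),\tag{6}$$
$$\dim_\mu\Big\{x:\limsup_n\frac{L_n(x,\phi)}{\log n}\ge a\Big\}\le1+\Lambda(\phi)-a.\tag{7}$$

*Proof.* Fix $\phi$, any real $a$, and $\delta>0$. Call $Q\in\mathcal D_{2^i}$ *marked* if $L_{2^i}(z_Q,\phi)\ge(a-\delta)\log2^i$. By (3), the expected number of marked cubes is at most $C2^{i(1+\Lambda(\phi)-a+\delta)}$. Almost surely, their number is therefore eventually at most $2^{i(1+\Lambda(\phi)-a+2\delta)}$.

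By Lemma 1(b,c), $L_n(x,\phi)=L_{2^i}(z_Q,\phi)+o(i)$, uniformly over $x\in Q\in\mathcal D_{2^i}$ and $2^i\le n<2^{i+1}$. If $a>1+\Lambda(\phi)+2\delta$, eventually no cube is marked, which proves (6). Each point of the set in (7) lies in a marked cube for infinitely many $i$. Such a cube is contained in a ball of mass at most $C2^{-i}$, which proves (7).

These conclusions hold simultaneously for rational $a$ and for polynomials with rational coefficients. Every Riemann integrable $\phi$ lies below such a polynomial $\psi$ with $\Lambda(\psi)-\Lambda(\phi)$ arbitrarily small. The general statement follows by monotonicity. ∎

We now turn to the lower bound. Let $\mathcal W$ be the countable set of positive rational-valued functions on $[0,1]$ that are constant on the dyadic intervals of some generation. In Lemmas 3–5 we fix $w\in\mathcal W$, and write $\nu=w(u)\,du$, $\lambda=\int_0^1 w$ and $J=J(\nu)$. Define
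$$\xi_j(x)=\frac{u_x(X_j)}{P_{j-1}(x)},\qquad M_n(x)=\prod_{j\le n:\ I_j(x)=1}w(U_j)\,\xi_j(x)^{\lambda-1}.$$

**Lemma 3.** *For each $x$, $(M_n(x))$ is an $(\mathcal F_n)$-martingale of mean one. Let $\mathbb Q_x$ be the law of the sample with density $M_n(x)$ on each $\mathcal F_n$. The law of $(L_n(x),P_n(x),M_n(x))_n$ under $\mathbb Q_x$ depends on neither $x$ nor $\mu$. Moreover, $\mathbb Q_x$-almost surely,*
$$\frac{L_n(x)}{k\log n}\to\nu,\qquad\frac{\log P_n(x)}{\log n}\to-1,\qquad\frac{\log M_n(x)}{\log n}\to J.$$

*Proof.* We drop $x$ from the notation. Given $\mathcal F_{j-1}$ and $I_j=1$, the pair $(U_j,\xi_j)$ is uniform on $[0,1]^2$. The function $w(u)\xi^{\lambda-1}$ has integral one on this square, so $M_n$ is a martingale. All three processes are fixed functions of the i.i.d. uniform pairs $(u_x(X_j),U_j)$, which gives the claim about their law.

Under $\mathbb Q_x$, observation $j$ is still accepted with conditional probability $P_{j-1}$. Let $T_1<T_2<\cdots$ be the acceptance times. The pairs $(U_{T_i},\xi_{T_i})$ are i.i.d. with density $w(u)\xi^{\lambda-1}$. Thus $U_{T_i}$ has law $\nu/\lambda$, and $-\log\xi_{T_i}$ is exponential with mean $1/\lambda$.

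Keep a list of the $k$ smallest values of $u_x(X_j)$, initially filled with ones. An acceptance at time $j$ replaces its largest entry $P_{j-1}$ by $\xi_jP_{j-1}$. At time $T_i$, the product of the entries is therefore $\prod_{l\le i}\xi_{T_l}$, and each entry lies between $P_{T_i}\min_{l\le i}\xi_{T_l}$ and $P_{T_i}$. Since $\max_{l\le i}|\log\xi_{T_l}|=o(i)$, the strong law gives
$$\log P_{T_i}\sim-\frac{i}{k\lambda}.$$

Given $\mathcal F_{T_i}$, the gap $T_{i+1}-T_i$ is geometric with parameter $P_{T_i}$. Hence $P_{T_i}(T_{i+1}-T_i)$ falls outside $[i^{-2},i^2]$ with probability at most $2i^{-2}$. By Borel–Cantelli, $\log T_i\sim i/(k\lambda)$, that is, $N_n\sim k\lambda\log n$. The first two limits follow. Finally,
$$\frac{\log M_n}{\log n}\to k\lambda\Big(\frac1\lambda\int_0^1w\log w-\frac{\lambda-1}\lambda\Big)=J.\qquad∎$$

**Lemma 4.** *Let $0<s<1-J$, $\delta>0$ and $K=[1/4,3/4]^d$. There is an integer $A$, depending on $\mu$ only through $C_\mu$, and an event of probability at least $1/A$ on which the following holds. For every $n$ there is a probability measure $\sigma$ on $K$ such that $\sigma(Q)\le A\mu(Q)^s$ for all dyadic cubes $Q$ and, for $\sigma$-almost every $x$,*
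$$R_A(x)<1/4,\qquad\|L_j(x)-k\nu\log j\|\le A+\delta\log j\quad(1\le j\le n).$$

*Proof.* Decrease $\delta$ so that $\delta<1$ and $t:=s+(J+\delta)/(1-\delta)<1$. Let $G_n(x)$ be the event that, for all $1\le j\le n$,
$$M_j(x)\le A_0j^{J+\delta},\qquad P_j(x)\le A_0j^{-1+\delta},\qquad\|L_j(x)-k\nu\log j\|\le A_0+\delta\log j.$$
By Lemma 3, we can choose $A_0$, independent of $x$ and $\mu$, so that $\mathbb Q_x(G_n(x))\ge1/2$ for all $n$. Put
$$\widetilde M_n(x)=M_n(x)\mathbf 1_{G_n(x)},\qquad\sigma_n(dx)=\widetilde M_n(x)\mathbf 1_K(x)\,\mu(dx).$$
Then $\mathbb E\sigma_n(K)\ge\mu(K)/2\ge c$.

Fix $x\ne y$. The balls of radius $|x-y|/2$ around $x$ and $y$ both have mass at least $c_0u_x(y)$, for some $c_0>0$. Let $\tau$ be the least positive integer with $A_0\tau^{-1+\delta}<c_0u_x(y)$. It is deterministic, and $\tau\le Cu_x(y)^{-1/(1-\delta)}$.

For $j\ge\tau$, on $G_j(x)\cap G_j(y)$, both $R_j(x)$ and $R_j(y)$ are less than $|x-y|/2$. Observation $j+1$ then cannot be accepted at both points. So one of the ratios $f_x=M_{j+1}(x)/M_j(x)$ and $f_y=M_{j+1}(y)/M_j(y)$ equals one, and $f_xf_y=f_x+f_y-1$ has conditional mean one. Since the events $G_j$ decrease, $\widetilde M_j(x)\widetilde M_j(y)$ is a supermartingale from time $\tau$ on. For every $n$, therefore,
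$$\mathbb E\big[\widetilde M_n(x)\widetilde M_n(y)\big]\le\mathbb E\big[\widetilde M_{n\wedge\tau}(x)\widetilde M_{n\wedge\tau}(y)\big]\le A_0\tau^{J+\delta}.$$
The last step bounds the first factor by the truncation, and uses that the second has mean at most one.

As $u_x(X)$ is uniform, the energy $\mathcal E_n=\iint u_x(y)^{-s}\sigma_n(dx)\sigma_n(dy)$ satisfies
$$\mathbb E\,\sigma_n(K)^2\le\mathbb E\,\mathcal E_n\le C\iint u_x(y)^{-t}\mu(dx)\mu(dy)=\frac C{1-t}.$$
By the Paley–Zygmund and Markov inequalities, the event $\{\sigma_n(K)\ge c,\ \mathcal E_n\le C\}$ has probability at least $c$ for every $n$. With probability at least $c$, it thus occurs for arbitrarily large $n$. This is the required event.

For such an $n$, let
$$K'=\Big\{x\in K:\ \int u_x(y)^{-s}\sigma_n(dy)\le\frac{2\mathcal E_n}{\sigma_n(K)}\Big\}.$$
Then $\sigma_n(K')\ge\sigma_n(K)/2$. Let $\sigma$ be the normalized restriction of $\sigma_n$ to $K'$. If a dyadic cube $Q$ contains some $x\in K'$, then $u_x\le C\mu(Q)$ on $Q$. This gives $\sigma(Q)\le C\mu(Q)^s$.

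Finally, $G_n(x)$ holds $\sigma$-almost everywhere. Since $\mu(B(x,1/4))\ge c$, it forces $R_A(x)<1/4$ when $A$ is large and $n\ge A$. A measure that works for $n$ also works for every smaller horizon. ∎

The next lemma turns this positive probability into a statement about every small cube.

**Lemma 5.** *Let $0<s<1-J$ and $\delta>0$. Almost surely there is $m_0$ with the following property. For all $n\ge m\ge m_0$ and all $Q\in\mathcal D_m$, there is a probability measure $\sigma$ on $Q$ such that*
$$\sigma(Q')\le m^\delta\big(m\mu(Q')\big)^s\quad\text{for every dyadic cube }Q',\tag{8}$$
*and, for $\sigma$-almost every $x$,*
$$\|L_j(x)-L_m(x)-k\nu\log(j/m)\|\le\delta\log j\qquad(m\le j\le n).\tag{9}$$

*Proof.* By Lemma 1(b), we can choose a deterministic $\eta\in(0,\delta)$ such that, with $m'=\lfloor m^{1+2\eta}\rfloor$, almost surely for large $m$,
$$\sup_x\big(N_{m'}(x)-N_m(x)\big)+k\lambda\log(m'/m)\le\tfrac\delta2\log m.\tag{10}$$

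For $S\in\mathcal D_{m^{1+\eta}}$, consider the subsequence of observations whose input falls in $S$. These subsequences are independent, and each is i.i.d. with input law $\mu(\cdot\mid S)$ and independent uniform levels. After rescaling $\overline S$ to $\mathcal X$, this law satisfies A1 with a constant depending only on $C_\mu$ and $d$. Indeed, for $x\in\overline S$ and $r\le\operatorname{diam}S$, the set $B(x,r)\cap S$ contains a ball of radius $cr$.

Call $S$ *good* if its rescaled subsequence lies in the event of Lemma 4, applied with $\delta/8$. Each $Q\in\mathcal D_m$ contains at least $cm^\eta$ cubes $S$. The probability that some $Q$ contains no good cube is at most $Cm(1-1/A)^{cm^\eta}$, which is summable in $m$.

Let $n_S(j)$ be the number of inputs in $S$ by time $j$. By Chernoff's inequality, the probability that
$$\tfrac12j\mu(S)\le n_S(j)\le2j\mu(S)\tag{11}$$
fails for some $S$ and some $j\ge m'$ is at most $Cm^{2+2\eta}e^{-cm^\eta}$. This is also summable.

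Now take $m$ large and a good cube $S\subset Q$. Let $\sigma$ be the measure of Lemma 4 for horizon $n$, transported back to $S$. Since dyadic cubes are nested or disjoint,
$$\sigma(Q')\le A\big(\mu(Q')/\mu(S)\big)^s\le Cm^\eta\big(m\mu(Q')\big)^s.$$
This gives (8).

By (11), $n_S(m')\ge A$. So, from time $m'$ on and for $\sigma$-almost every $x$, the nearest neighbor ball of $x$ in the subsequence lies inside $S$. It therefore equals the nearest neighbor ball in the whole sample. Writing $L^S$ for the measures built from the subsequence, we get
$$L_j(x)-L_{m'}(x)=L^S_{n_S(j)}(x)-L^S_{n_S(m')}(x)\qquad(j\ge m').$$
By Lemma 4 and (11), for $m'\le j\le n$,
$$\|L_j(x)-L_{m'}(x)-k\nu\log(j/m')\|\le2A+\tfrac\delta4\log j+k\lambda\log4.$$
Together with (10), this proves (9) for large $m$. ∎

The last lemma links the accepted levels to the recursion. It is deterministic on the almost sure event where $\sup_xR_n(x)\to0$ and $Y_n=q_{U_n}(X_n)$ for all $n$. Put $\phi_p(u)=\alpha-\mathbf 1\{u\le p\}$.

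**Lemma 6.** *Assume A3. Let $0<p<p'<1$, $0<b\le b'$, $n_1\ge2$ and $Z\subset\mathcal X$.*

*(a) Suppose that $-b'\le L_n(x,\phi_p)/\log n\le-b$ for all $x\in Z$ and $n\ge n_1$. Then each $x\in Z$ satisfies $\theta_n(x)<q_{p'}(x)$ infinitely often, and*
$$\limsup_n\sup_Z(\theta_n-q_{p'})\le(b'-b)\Gamma.$$

*(b) Suppose that $b\le L_n(x,\phi_{p'})/\log n\le b'$ for all $x\in Z$ and $n\ge n_1$. Then each $x\in Z$ satisfies $\theta_n(x)>q_p(x)$ infinitely often, and*
$$\limsup_n\sup_Z(q_p-\theta_n)\le(b'-b)\Gamma.$$

*Proof.* By uniform continuity, for large $j$ and every $x$, the equality $I_j(x)=1$ implies $q_p(X_j)<q_{p'}(x)$ and $q_p(x)<q_{p'}(X_j)$. Dropping $x$, we obtain
$$\theta_{j-1}\ge q_{p'}\ \Longrightarrow\ \theta_j-\theta_{j-1}\le\gamma_jI_j\phi_p(U_j),$$
$$\theta_{j-1}\le q_p\ \Longrightarrow\ \theta_j-\theta_{j-1}\ge\gamma_jI_j\phi_{p'}(U_j).$$
We deduce (a) from the first implication. Reversing signs gives (b) from the second.

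Put $H_j=L_j(x,\phi_p)+b\log j$, which lies in $[-(b'-b)\log j,\,0]$ for $j\ge n_1$. For $n>m\ge n_1$, summation by parts gives
$$\sum_{j=m+1}^n\gamma_j(H_j-H_{j-1})=\gamma_nH_n+\sum_{j=m+1}^{n-1}(\gamma_j-\gamma_{j+1})H_j-\gamma_{m+1}H_m\le(b'-b)\gamma_m\log m.$$
Thus, if $m$ is large and $\theta_j\ge q_{p'}$ for $m\le j<n$, then
$$\theta_n\le\theta_m+(b'-b)\gamma_m\log m-b\sum_{j=m+1}^n\frac{\gamma_j}j.\tag{12}$$

The series diverges, and $\theta_m$ and $q_{p'}$ are bounded functions of $x$. So for each large $m$ there is $m''$ such that every $x\in Z$ has $\theta_j<q_{p'}$ at some time $j\in[m,m'']$. This is the first claim.

For $n\ge m''$, let $l\ge m$ be the last time up to $n$ with $\theta_l<q_{p'}$. If $l<n$, apply (12) from time $l+1$. In either case,
$$\theta_n-q_{p'}\le\sup_{j>m}\big(\gamma_j+(b'-b)\gamma_j\log j\big).$$
Letting $m\to\infty$ proves the second claim. ∎

### A.2 Proof of Theorem 1: spectrum of the accepted outputs

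We work on the event where Lemmas 1 and 2 hold, and where Lemma 5 holds for all $w\in\mathcal W$ and all admissible rational $s,\delta$. This event has probability one and does not depend on $\nu$. The rest of the proof is deterministic.

#### A.2.1 Upper bound

For a probability measure $\bar\nu$ on $[0,1]$, the relative entropy with respect to Lebesgue measure is
$$\mathrm{KL}(\bar\nu)=\sup_{\psi\in C[0,1]}\Big\{\bar\nu(\psi)-\log\int_0^1e^\psi\Big\}$$
(see [9, Lemma 6.2.13]). Write $\nu=\lambda\bar\nu$ and optimize over constants added to $\psi$. This gives
$$\sup_{\phi\in C[0,1]}\{k\nu(\phi)-\Lambda(\phi)\}=kh(\lambda)+k\lambda\,\mathrm{KL}(\bar\nu)=J(\nu).$$
For $\nu=0$, the supremum and $J(\nu)$ both equal $k$.

On $E(\nu)$ we have $L_n(x,\phi)/\log n\to k\nu(\phi)$ for every continuous $\phi$. If $E(\nu)$ is non-empty, (6) therefore gives $J(\nu)\le1$, and (7) gives $\dim_\mu E(\nu)\le1-J(\nu)$.

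#### A.2.2 Construction of points of $E(\nu)$

Suppose that $J(\nu)\le1$. There are measures $\nu_i$ with densities $w_i\in\mathcal W$ such that
$$\nu_i\to\nu,\qquad J(\nu_i)<1,\qquad\limsup_iJ(\nu_i)\le J(\nu).$$
To obtain them, first replace the density $w$ by $(1-t)w+t$ with $t>0$ small. By convexity, the new cost is at most $(1-t)J(\nu)$. Then average over fine dyadic intervals, which does not increase the cost, and perturb the values to rationals.

Choose rationals $s_i\in(0,1-J(\nu_i))$, and let $\delta_i=1/i$. Choose integers $m_i\ge2$ beyond the rank $m_0$ of Lemma 5 for $(w_i,s_i,\delta_i)$, with $m_{i+1}\ge m_i^2$. Take $m_1$ so large that some $Q_1\in\mathcal D_{m_1}$ has its closure in $O$.

For $Q\in\mathcal D_{m_i}$, let $\sigma_{i,Q}$ be the measure of Lemma 5 with horizon $m_{i+1}$. Starting from any probability measure $\pi_0$ on $Q_1$, put
$$\pi_i=\sum_{Q\in\mathcal D_{m_i}}\pi_{i-1}(Q)\,\sigma_{i,Q}.$$
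All the $\pi_l$ with $l\ge i$ agree on $\mathcal D_{m_{i+1}}$. Let $\mathcal C_i$ be the union of the closures of the cubes of $\mathcal D_{m_{i+1}}$ charged by $\pi_i$. Any weak limit point $\pi$ of $(\pi_i)$ is carried by $\mathcal C=\bigcap_i\mathcal C_i\subset O$. In particular, $\mathcal C$ is non-empty.

Let $x\in\mathcal C$. For each $i$, it lies in the closure of a cube of $\mathcal D_{m_{i+1}}$ containing a point $y$ that satisfies (9) at stage $i$. For $m_i\le j\le m_{i+1}$, the points $x$ and $y$ lie in the closure of a common cube of $\mathcal D_j$. By Lemma 1(c) and the convergence $\nu_i\to\nu$, there are $\delta_i'\to0$ such that
$$\|L_j(x)-L_{m_i}(x)-k\nu\log(j/m_i)\|\le\delta_i'\log j\qquad(m_i\le j\le m_{i+1}).$$
Since $\log m_i$ grows at least geometrically, $\sum_{l<i}\delta_l'\log m_{l+1}=o(\log m_i)$. Summing over the stages gives $\|L_j(x)-k\nu\log j\|=o(\log j)$. Hence $\mathcal C\subset E(\nu)\cap O$. This settles the case $J(\nu)=1$.

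#### A.2.3 Lower bound on the dimension

Suppose that $J(\nu)<1$, and fix a rational $s\in(0,1-J(\nu))$. After discarding finitely many $\nu_i$, we may run the construction with $s_i=s$ for all $i$.

Let $Q'$ be a dyadic cube with $1/m_{i+1}<\mu(Q')\le1/m_i$. It lies in one cube of $\mathcal D_{m_i}$ and is a union of cubes of $\mathcal D_{m_{i+1}}$. Applying (8) at each stage gives, for all $n\ge i$,
$$\pi_n(Q')\le m_i^{\delta_i}\big(m_i\mu(Q')\big)^s\prod_{l<i}m_l^{\delta_l}\Big(\frac{m_l}{m_{l+1}}\Big)^s=m_1^s\,\mu(Q')^s\prod_{l\le i}m_l^{\delta_l}.$$
The last product is $m_i^{o(1)}$, and $m_i\le1/\mu(Q')$. So for each $s'\in(0,s)$ there is a finite $C'$ such that $\lim_n\pi_n(Q')\le C'\mu(Q')^{s'}$ for all dyadic cubes $Q'$.

Every ball $B$ has an open neighborhood covered by boundedly many dyadic cubes of mass at most $C\mu(B)$. The portmanteau theorem [5] then gives $\pi(B)\le CC'\mu(B)^{s'}$. Every cover of $\mathcal C$ by balls thus satisfies $\sum_i\mu(B_i)^{s'}\ge1/(CC')$, so $\dim_\mu\mathcal C\ge s'$. Letting $s'\uparrow s$ and then $s\uparrow1-J(\nu)$ completes the proof. ∎

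### A.3 Proof of Corollary 1: number of updates

The counts do not involve the outputs, so we may attach independent uniform levels to the inputs. The set in the statement contains $E(\lambda\,du)$, and $J(\lambda\,du)=kh(\lambda)$. Theorem 1 gives non-emptiness and the lower bound. The converse statements follow from Lemma 2 with constant $\phi=t$, because
$$\sup_{t\in\mathbb R}\{tk\lambda-k(e^t-1)\}=kh(\lambda).$$
By (6) and the same identity, all limit points of $\max_xN_n(x)/\log n$ and $\min_xN_n(x)/\log n$ lie in $[k\lambda_-,k\lambda_+]$. Both sets $E(\lambda_\pm\,du)$ are non-empty, which gives the two limits. ∎

### A.4 Proof of Theorem 2: limits of the algorithm

**Lower bound.** Write $\rho=\rho(p)$, and let $\nu_p$ have density
$$w=\rho\,\frac\alpha p\,\mathbf 1_{[0,p]}+\rho\,\frac{1-\alpha}{1-p}\,\mathbf 1_{(p,1]}.$$
Its mass is $\rho$, and $\int w\log w=\rho\log\rho+\rho\,\mathrm{kl}(\alpha,p)=0$. Hence $1-J(\nu_p)=D_k(p)$.

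Let $x\in E(\nu_p)$ and $p<p_1<p'<1$. Since $\nu_p$ has no atom,
$$\frac{L_n(x,\phi_{p_1})}{\log n}\to-k\,\nu_p((p,p_1])<0.$$
Lemma 6(a) applies to $Z=\{x\}$ with $b'-b$ arbitrarily small, so $\limsup_n\theta_n(x)\le q_{p'}(x)$. Let $p'\downarrow p$, and use Lemma 6(b) in the same way below $p$. This shows that $E(\nu_p)\subset\Theta_p$, and Theorem 1 gives non-emptiness and the lower bound.

For $p=\alpha$ we have $w=1$, so $\mathbb Q_x=\mathbb P$. By Lemma 3, each given $x$ lies almost surely in $E(\nu_\alpha)\subset\Theta_\alpha$.

**Upper bound.** The case $p=\alpha$ follows from $\dim_\mu\mathcal X\le1$. For $r\in(0,1)$, put $t_r=\log\frac{r(1-\alpha)}{\alpha(1-r)}$, which has the sign of $r-\alpha$. A direct computation gives $\int_0^1e^{t_r\phi_r}=\rho(r)$, that is,
$$1+\Lambda(t_r\phi_r)=D_k(r).\tag{13}$$

Let $x\in\Theta_p$, and take $r$ strictly between $\alpha$ and $p$. We claim that
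$$\limsup_n\frac{L_n(x,t_r\phi_r)}{\log n}\ge0.$$
Suppose that this fails and that $p>\alpha$. Then Lemma 6(a) applies, with $b'$ supplied by Lemma 1(a). For $r<p'<p$, it gives $\theta_n(x)<q_{p'}(x)$ infinitely often, contradicting $x\in\Theta_p$. If $p<\alpha$, Lemma 6(b) gives the corresponding contradiction.

If $\Theta_p$ is non-empty, the claim together with (6), (7) and (13) yields $0\le D_k(r)$ and $\dim_\mu\Theta_p\le D_k(r)$. Letting $r\to p$ finishes the proof. ∎

### A.5 Proof of Corollary 2: uniform error

Let $p_+<r<p'<1$. By (6) and (13),
$$\limsup_n\sup_x\frac{L_n(x,\phi_r)}{\log n}\le\frac{D_k(r)}{t_r}<0.$$
By Lemma 1(a), Lemma 6(a) applies with $Z=\mathcal X$. Since $\Gamma=0$, it gives $\limsup_n\sup_x(\theta_n-q_{p'})\le0$. Let $p'\downarrow p_+$, and argue symmetrically at $p_-$. The graph of $\theta_n$ then eventually lies in any given neighborhood of the band.

Conversely, by Theorem 2, the points $(x,q_p(x))$ with $p\in[p_-,p_+]$ and $x\in\Theta_p$ are dense in the band. Each of them is the limit of the points $(x,\theta_n(x))$. The band is compact, so for any $\delta>0$ finitely many of them form a $\delta$-net. For large $n$, the whole band is therefore within $2\delta$ of the graph.

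The limit of the uniform error follows by maximizing the continuous function $(x,t)\mapsto|t-q_\alpha(x)|$. ∎

## Appendix B. Recap of the notation

| Symbol | Meaning |
|---|---|
| $C_\mu$ | doubling constant of the input law |
| $\Gamma$ | $\limsup_n\gamma_n\log n$ |
| $R_n(x)$, $P_n(x)$ | radius and mass of the nearest neighbor ball |
| $L_n(x)$, $N_n(x)$ | measure and number of accepted levels |
| $J$, $\Lambda$ | entropy cost and its dual functional |
| $D_k(p)$ | $1-k+ke^{-\mathrm{kl}(\alpha,p)}$ |
| $p_-$, $p_+$ | zeros of $D_k$, for $k\ge2$ |
| $\lambda_-$, $\lambda_+$ | endpoints of $\{\lambda\ge0:kh(\lambda)\le1\}$ |
| $\mathcal D_t$ | maximal dyadic cubes of mass at most $1/t$ |
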